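# Random Noise Replaces Regularization: Optimal Recovery of Positive Spikes Clustered on a Line or a Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of positive spikes by optimizing a data fit over all positive measures on a cube, without regularization or any bound on the number of spikes. Two estimators are covered: non-negative least squares in Gaussian white noise of level $\varepsilon$, and the nonparametric maximum likelihood estimator (NPMLE) of a mixture from $n=\varepsilon^{-2}$ samples. The kernel is smooth and injective on distributions, with a moment condition in the second case, and the spikes stay away from the boundary.

In dimension one, we prove that with probability close to one the estimate has no more spikes than the input, apart from a remainder of mass $O(\varepsilon)$. This holds uniformly over the amplitudes and positions of at most $N$ spikes. Hence $N$ spikes at distances of order $t$ are resolved once $\varepsilon\ll t^{2N-1}$, which is optimal, although an adversarial noise of order $t^{2N}$ defeats the least squares estimator. It also follows that the NPMLE attains, in probability, the minimax Wasserstein rate $n^{-1/(4N-2)}$ for every $N$.

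In higher dimension the same results hold when each cluster lies on a polynomial curve with bounded coefficients, which is automatic for isolated spikes and for pairs. The proof shows that every limit of the rescaled residual is a random dual certificate that is almost surely non-degenerate at the clusters.

## 1 Introduction

### 1.1 Super-Resolution of Positive Spikes

Let $X\subset\mathbb R^d$ be a closed cube and let $m_0=\sum_i a_i\delta_{x_i}$ with $a_i>0$. We want to recover $m_0$ from a noisy version of
$$\Phi m_0=\int_X\varphi(x)\,dm_0(x),$$
where $\varphi$ is a smooth map into a separable Hilbert space $\mathcal H$.

When $N$ aligned spikes lie within a small distance $t$, two exponents compete. There are different $N$-spike measures whose observations differ by $O(t^{2N-1})$, and this limits every method. There are also positive measures with more spikes whose observations differ from $\Phi m_0$ by only $O(t^{2N})$. A method that uses positivity alone therefore seems to lose a factor $t$.

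Denoyelle, Duval and Peyré [6] showed that total variation regularization recovers this factor, provided that it dominates the noise and that a limit certificate $\eta_W$ is non-degenerate. We show that a random noise recovers this factor by itself.

### 1.2 From the BLASSO to Maximum Likelihood

**White noise model.** The data are $y=\Phi m_0+\varepsilon\xi$, where $\xi$ is a standard Gaussian white noise on $\mathcal H$. We only use the function
$$\Phi^*y=Km_0+\varepsilon Z,\qquad K=\Phi^*\Phi,$$
where $Z$ is the smooth centered Gaussian field with covariance $K(x,x')=\langle\varphi(x),\varphi(x')\rangle$. The estimator $\hat m$ solves
$$\min_{m\ge0}\ \tfrac12\|\Phi m\|^2-\int_X\Phi^*y\,dm+\lambda\, m(X),\qquad 0\le\lambda\le\Lambda\varepsilon, \tag{1}$$
where $\Lambda$ is any fixed constant. This is the positive Beurling LASSO (BLASSO). The main case is $\lambda=0$, which is non-negative least squares.

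**Mixture model.** Let $(p_x)_{x\in X}$ be probability densities and write $p_m=\int p_x\,dm(x)$. Now $m_0$ is a probability measure, and we observe independent samples $s_1,\dots,s_n$ from $p_{m_0}$. In imaging these are photon positions. The estimator $\hat m$ is any measurable solution of
$$\max_{m\ge0,\ m(X)=1}\ \sum_{i=1}^n\log p_m(s_i). \tag{2}$$
This is the NPMLE of Kiefer and Wolfowitz [11] on $X$. We set $\varepsilon=n^{-1/2}$.

### 1.3 Previous Works

**Regularized recovery.** In dimension one, [6] proves that the BLASSO returns exactly $N$ spikes when $\eta_W$ is non-degenerate and the deterministic noise $w$ satisfies $\|w\|\lesssim\lambda\lesssim t^{2N-1}$. It also exhibits filters with a degenerate $\eta_W$. Duval [7] characterizes non-degeneracy by determinants, and Poon and Peyré [18] treat pairs of spikes in higher dimension.

**Positivity alone.** Morgenshtern and Candès [16] obtain the exponent $2N$ on a grid. Eftekhari et al. [8] prove stability off the grid for all positive measures that fit the data. The exponent $2N-1$ is optimal when $N$ is known [3, 5, 14]. In finite dimension, Slawski and Hein [19] show that thresholded non-negative least squares can replace the LASSO under conditions on the design.

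**Finite mixtures.** Heinrich and Kahn [10] identify the minimax rate $n^{-1/(4N-2)}$, its local versions, and the pointwise rate $n^{-1/2}$. Their estimators, like that of Wu and Yang [21], use a bound on the number of components. For the NPMLE, Zhang and Volgushev [22] prove a parametric rate for the density and the rate $n^{-1/4}$ in $W_2$ for separated atoms. The case of a point mass was treated, up to logarithms, in [20].

Han, Shen and Wu [9] show that the Gaussian NPMLE has $O_P(1)$ atoms at a fixed finitely supported measure. See also the recent preprints [12, 23]. We have not compared our results with these three papers in full, and we claim no priority for the case of a fixed measure. Our contribution concerns colliding spikes and uniform bounds.

**Borrowed tools.** The notion of non-degeneracy and the use of Rolle's theorem come from [6]. Lemmas 2 and 3 are variants of the moment comparisons of [10, 21, 22]. Gaussian limits of mixture likelihoods appear in [2, 22]. Bounding the dimension of a face by Stein's identity is an idea from [15]. Generic non-degeneracy by dimension counting is classical for finite-dimensional convex programs [1, 4]. Polyanskiy and Sellke [17] prove it for the one-dimensional Gaussian NPMLE at fixed $n$, which gives no control as $n\to\infty$.

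### 1.4 Contributions

**Main results.** Consider admissible models (Definition 1) and interior spikes whose clusters have at most $r$ points and lie along curves (Definition 2). Theorem 2 states that, with high probability, $\hat m$ has no extra spike near the support of $m_0$ and has mass $O(\varepsilon)$ elsewhere. The resulting rate $\varepsilon^{1/(2r-1)}$ is optimal. The estimator knows neither $N$ nor $r$, and no non-degeneracy is assumed.

Randomness is essential. By Proposition 1, an argument that only uses the size of $\|\Phi(\hat m-m_0)\|$ cannot reach this rate.

**Limitations.** The bounds hold in probability, for exact optimizers, and the constants are not explicit. Unlike [6], we allow faint spurious spikes far from the support. Operators of finite rank, such as the ideal low-pass filter on the torus, are not admissible. For $d\ge2$, clusters of any fixed shape are treated in Corollary 1, but we do not obtain uniformity over all clusters of three or more spikes.

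**Roadmap.** Section 2 states the results and derives Theorem 2 from a non-degeneracy result, Theorem 1. Section 3 contains deterministic estimates. Sections 4 and 5 prove Theorem 1. The remaining proofs are in the Appendix.

### 1.5 Notations

**Distributions.** We write $C^j=C^j(X)$, and $\mathcal D$ for the distributions supported in $X$. We set
$$\|\nu\|_{-j}=\sup\{\nu(f):\|f\|_{C^j}\le1\}.$$
The maps $\Phi$, $K$ and $m\mapsto p_m$ extend to $\mathcal D$. Bounded sets of $(C^j)^*$ are relatively compact in $(C^{j+1})^*$. Hence $\Phi$ turns weak-* convergent sequences of $(C^j)^*$ into norm convergent ones.

**Transport.** For positive measures of possibly different masses, let
$$T_p(m,m')=\inf_\pi\Big\{\int|x-x'|^p\,d\pi+m(X)+m'(X)-2\pi(X^2)\Big\},$$
where $\pi\ge0$ has marginals bounded by $m$ and $m'$. For probability measures, the Wasserstein distances satisfy $W_1\le W_p\le C\,T_p^{1/p}$ and $W_1(m,m')\asymp\|m-m'\|_{-1}$.

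## 2 Asymptotic Analysis of Recovery under Random Noise

### 2.1 Injectivity and Clustering Hypotheses

**Definition 1 (Admissible models).** A kernel $\varphi\in C^\infty(X;\mathcal H)$, and its white noise model, are *admissible* if $\Phi$ is injective on $\mathcal D$.

A mixture model is *admissible* if the following hold.

- For every $s$, the function $x\mapsto p_x(s)$ is positive and smooth.
- If $\nu\in\mathcal D$ and $p_\nu=0$ almost everywhere, then $\nu=0$.
- For every $j$, $\int F_j^4\,\bar p<\infty$, where $\bar p(s)=\max_xp_x(s)$ and $F_j(s)=\|p_\cdot(s)\|_{C^j}/\min_xp_x(s)$.

Let $\psi\neq0$ belong to $L^2(\mathbb R^d)$ together with all its derivatives. Then $\varphi(x)=\psi(\cdot-x)$ is admissible, because the Fourier transform of $\nu\in\mathcal D$ is analytic. This covers the Gaussian, sinc and Airy kernels. Gaussian and Cauchy location mixtures are admissible, and so are Poisson mixtures with $X\subset(0,\infty)^d$.

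Fix a compact set $X_0\subset\operatorname{int}X$ and constants $\rho,A>0$.

**Definition 2 (Clustered measures).** For $1\le r\le N$, let $\mathcal S_{N,r}$ be the set of nonzero positive measures with at most $N$ spikes, all in $X_0$, such that every set of spikes of diameter at most $\rho$

1. has at most $r$ elements, and
2. lies on a curve $v=q(u)$, in some orthonormal coordinates $(u,v)\in\mathbb R\times\mathbb R^{d-1}$ centered at one of these spikes, where $q$ is a polynomial of degree less than $r$ with coefficients bounded by $A$.

In the mixture model we keep only the probability measures.

Condition 1 is automatic if $r=N$. Condition 2 is automatic if $d=1$ or $r\le2$. So for $d=1$, the class $\mathcal S_{N,N}$ puts no restriction on amplitudes or separation.

### 2.2 The Residual Certificate

Let $\mathbb P_n$ denote the empirical average. In the two models we define, respectively,
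$$\eta=\frac{\Phi^*y-K\hat m-\lambda}{\varepsilon},\qquad \eta(x)=\sqrt n\,\Big(\mathbb P_n\frac{p_x}{p_{\hat m}}-1\Big).$$
The first order conditions of (1) and (2) (see [13] for the latter) read
$$\eta\le0\ \text{ on }X,\qquad \eta=0\ \text{ on }\operatorname{supp}\hat m. \tag{3}$$

**Definition 3.** Let $\eta\le0$ be smooth and let $c\in\operatorname{int}X$. We call $\eta$ *non-degenerate of order $0$* at $c$ if $\eta(c)<0$. We call it *non-degenerate of order $k\ge1$* if, in some smooth chart $(u,v)\in\mathbb R\times\mathbb R^{d-1}$ centered at $c$,
$$-\eta(u,v)\asymp u^{2k}+|v|^2\quad\text{near }0.$$

For $d=1$ and $k=N$, this is the local condition that [6] imposes on $\eta_W-1$.

**Lemma 1.** Let $\eta_n\le0$ converge in $C^\infty$ to a function that is non-degenerate of order $k$ at $c$. Then, for large $n$, $\eta_n$ has at most $k$ zeros in a fixed neighborhood of $c$.

The proof is in Appendix A.1. The next theorem says that non-degeneracy holds automatically. Here $\eta_n$ is the certificate for the input $m_n$ at noise level $\varepsilon_n$.

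**Theorem 1.** Consider an admissible model, $\varepsilon_n\to0$ and $m_n\in\mathcal S_{N,r}$. Along a subsequence:

- the spikes of $m_n$ form clusters of fixed sizes $k_1,\dots,k_J\le r$, which converge to distinct points $c_1,\dots,c_J$;
- $\eta_n$ converges in law in $C^\infty$, and almost surely its limit is non-degenerate at each $c_j$, of order at most $k_j$.

### 2.3 Main Contribution

**Theorem 2.** Consider an admissible model, a class $\mathcal S_{N,r}$ and $\delta>0$. There are $\varepsilon_0,\rho_0,C>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all $m_0\in\mathcal S_{N,r}$ (and all $\lambda\in[0,\Lambda\varepsilon]$ in the white noise model), the following holds with probability at least $1-\delta$.

Write $\hat m=\hat m'+\hat m''$, where $\hat m'$ is the restriction of $\hat m$ to the $\rho_0$-neighborhood of $\operatorname{supp}m_0$. Then

1. $\hat m'$ is a sum of at most as many spikes as $m_0$;
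2. $\hat m''(X)\le C\varepsilon$;
3. $\|\hat m-m_0\|_{-(2r-1)}\le C\varepsilon$ and $T_{2r-1}(\hat m,m_0)\le C\varepsilon$.

The work lies in Theorem 1, which is proved in three steps.

**Step 1 (Section 4).** The rescaled error is tight. Its limit solves a convex problem on distributions, driven by a Gaussian field.

**Step 2 (Sections 5.1 and 5.2).** The limit solution has finite support. Using this, we show that the local primal and dual data at a cluster avoid every semialgebraic set of too small dimension.

**Step 3 (Section 5.3).** A non-positive function cannot vanish to odd order. So degeneracy imposes one equation more than it frees parameters, and Step 2 excludes it.

*Proof of Theorem 2.* We first prove assertion 1 and the first bound of assertion 3. Suppose that they fail. Then there are $\varepsilon_n\to0$, $\rho_n\to0$, $C_n\to\infty$ and $m_n\in\mathcal S_{N,r}$ for which their conjunction, with constants $\rho_n$ and $C_n$, has probability less than $1-\delta$. Take the subsequence of Theorem 1 and put $\nu=(\hat m_n-m_n)/\varepsilon_n$.

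By Skorokhod's representation theorem and Lemma 1, there is a deterministic $\rho_*>0$ with the following property. The balls $B(c_j,2\rho_*)$ are disjoint and, for large $n$, with probability at least $1-\delta/2$, each contains at most $k_j$ zeros of $\eta_n$. By Proposition 2 below, $\|\nu\|_{-2N}\le M$ with probability at least $1-\delta/2$, for some constant $M$. We work on the intersection of these events. By (3), assertion 1 holds there for large $n$.

Let $0\le\chi_j\le1$ be smooth, equal to $1$ on $B(c_j,\rho_*)$ and supported in $B(c_j,2\rho_*)$. The measure $\chi_j\nu$ has at most $2r$ atoms and bounded moments. So $\|\chi_j\nu\|_{-(2r-1)}$ is bounded, by Lemma 2(b). For large $n$, the measure $(1-\sum_j\chi_j)\nu$ is positive and has bounded mass. Hence $\|\nu\|_{-(2r-1)}$ is bounded, a contradiction.

The bound on $T_{2r-1}$ now follows from Lemma 3. Finally, $\min(1,\rho_0^{2r-1})\,\hat m''(X)\le T_{2r-1}(\hat m,m_0)$, which gives assertion 2. ∎

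The first consequence concerns the scaling of [6].

**Corollary 1 (Colliding spikes).** Consider an admissible model. Fix $x_0\in\operatorname{int}X$, amplitudes $a_i>0$ and distinct $z_1,\dots,z_N\in\mathbb R^d$. Let $m_0=\sum_ia_i\delta_{x_0+tz_i}$ and let $t,\varepsilon\to0$.

(a) Suppose that the $z_i$ are collinear and $\varepsilon/t^{2N-1}\to0$. With probability tending to one, the $N$ heaviest spikes of $\hat m$ can be written $\hat a_i\delta_{x_0+t\hat z_i}$, where
$$|(\hat a,\hat z)-(a,z)|=O_P\big(\varepsilon/t^{2N-1}\big).$$
The rest of $\hat m$ has mass $O_P(\varepsilon)$.

(b) If the $z_i$ are not collinear, then $T_{2N-2}(\hat m,m_0)=O_P(\varepsilon)$. So if $\varepsilon/t^{2N-2}\to0$, the image of $\hat m$ under $x\mapsto(x-x_0)/t$ converges weakly, in probability, to $\sum_ia_i\delta_{z_i}$.

The second consequence is that the NPMLE adapts to the rates of [10].

**Corollary 2 (Adaptivity of the NPMLE).** Consider an admissible mixture model.

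(a) Let $d=1$. For every $N$,
$$W_1(\hat m,m_0)\le W_{2N-1}(\hat m,m_0)=O_P\big(n^{-1/(4N-2)}\big),$$
uniformly over all $m_0$ with at most $N$ atoms in $X_0$. Among those in a small $W_1$-neighborhood of a fixed measure with $N_0$ atoms, the uniform rate in $W_1$ is $n^{-1/(4(N-N_0)+2)}$. For $d\ge2$, these two statements hold when $N\le2$ and when $N\le N_0+1$, respectively.

(b) For any $d$ and any fixed $m_0$ with finite support in $\operatorname{int}X$, $W_1(\hat m,m_0)=O_P(n^{-1/2})$. If $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$, the number of atoms of $\hat m$ heavier than $\tau_n$ equals the number of atoms of $m_0$ with probability tending to one.

### 2.4 Sharpness and Necessity of Randomness

**Proposition 1.** Consider an admissible model.

(a) Suppose that $X_0$ has non-empty interior. There is $c>0$ such that, for small $\varepsilon$ and any estimator $\tilde m$, some probability measure $m_0\in\mathcal S_{N,r}$ satisfies
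$$\mathbb P\big(\|\tilde m-m_0\|_{-1}\ge c\,\varepsilon^{1/(2r-1)}\big)\ge1/4.$$

(b) Let $m_0$ be as in Corollary 1, with collinear $z_i$, and let $\lambda=0$. There is $w\in\mathcal H$ with $\|w\|=O(t^{2N})$ such that the solution of (1) for $y=\Phi m_0+w$, rescaled by $x\mapsto(x-x_0)/t$, is a measure with $2N+1$ spikes that does not depend on $t$.

Both constructions are classical (compare [10, 14, 21]). They are recalled in Appendix A.3.

## 3 Preliminaries

We say that $\nu\in\mathcal D$ has *length at most $k$* if it is a sum of distributions supported at single points, of orders $j_i$, with $\sum_i(j_i+1)\le k$. A measure with $k$ atoms is an example.

**Lemma 2.** Let $\varphi$ be admissible. The inequalities
$$\|\nu\|_{-j}\le C\max_{|\alpha|\le j}|\nu(x^\alpha)|\le C'\|\Phi\nu\|$$
hold, with constants depending only on $j$, $X$ and $\varphi$, in each of the following cases.

(a) $j=2N$ and $\nu=\mu-m$, where $\mu\ge0$ and $m$ has at most $N$ atoms.

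(b) $\nu$ has length at most $j+1$.

*Proof.* For smooth $f$ and $a\in X$ we have $f(x)=f(a)+\sum_l(x-a)_lf_l(x)$, where
$$f_l(x)=\int_0^1\partial_lf(a+\theta(x-a))\,d\theta,\qquad \|f_l\|_{C^{i-1}}\le\|f\|_{C^i}.$$
Iterating at points $a_1,\dots,a_k$, not necessarily distinct, gives
$$f=q+\sum_{l\in\{1,\dots,d\}^k}f_l\prod_{i=1}^k(x-a_i)_{l_i}. \tag{4}$$
Here $q$ is a polynomial of degree less than $k$ with coefficients $O(\|f\|_{C^{k-1}})$, and $\|f_l\|_\infty\le\|f\|_{C^k}$.

In case (b), take $k=j+1$ and list each point of the support at least $j_i+1$ times. Then $\nu(f)=\nu(q)$.

In case (a), let $x_1,\dots,x_N$ contain the support of $m$, and list each twice. The remainder in (4) is bounded by $C\|f\|_{C^{2N}}\,\omega$, where $\omega=\prod_i|x-x_i|^2$. Since $m(\omega)=0$, its integral against $\nu$ is at most $C\|f\|_{C^{2N}}\nu(\omega)$ in absolute value. This proves the first inequality in both cases.

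By injectivity and the Hahn–Banach theorem, $\operatorname{Im}\Phi^*$ is dense in $C^j$. Approximating the monomials gives, for every $\theta>0$,
$$\max_{|\alpha|\le j}|\nu(x^\alpha)|\le\theta\|\nu\|_{-j}+C_\theta\|\Phi\nu\|.$$
The choice $\theta=1/(2C)$ yields the second inequality. ∎

In particular (1) is coercive and strictly convex, so it has a unique solution.

**Lemma 3.** Let $\mu,m\ge0$, where $m\neq0$ has at most $N$ atoms. For every integer $p\ge1$, $T_p(\mu,m)\le C\|\mu-m\|_{-p}$, with $C=C(N,p,X)$.

*Proof.* Let $\Sigma=\operatorname{supp}m$ and $\kappa=\|\mu-m\|_{-p}$. Fix a smooth $\theta:\mathbb R^d\to[0,1]$ equal to $0$ for $|x|\le1/2$ and to $1$ for $|x|\ge1$. For $B\subset\Sigma$ put $\theta_{B,h}(x)=\prod_{a\in B}\theta((x-a)/h)$.

Consider $\sum_hh^p\theta_{\Sigma,h}$, where $h=2^{-l}\operatorname{diam}X$ and $l\ge0$. At each point at most $2N$ terms are not locally constant, so the partial sums are bounded in $C^p$. They vanish on $\Sigma$, and their limit is at least $(\operatorname{dist}(x,\Sigma)/2)^p$. Therefore
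$$\int\operatorname{dist}(x,\Sigma)^p\,d\mu\le C\kappa. \tag{5}$$

Let $P:X\to\Sigma$ be a nearest point map and let $\mu'=P_\#\mu$. For a non-empty proper subset $B\subset\Sigma$, let $h_B=\operatorname{dist}(B,\Sigma\setminus B)$ and $g=h_B^p(1-\theta_{B,h_B/2})$. Then $\|g\|_{C^p}\le C$, $g=h_B^p\mathbf 1_B$ on $\Sigma$, and $|g-g\circ P|\le(4\operatorname{dist}(\cdot,\Sigma))^p$. With (5) this gives
$$h_B^p\,|\mu'(B)-m(B)|\le C\kappa. \tag{6}$$
The masses of $\mu'$ and $m$ differ by at most $\kappa$. Scale down the heavier measure to make them equal. This discards a mass at most $\kappa$ and preserves (6).

Take a minimal spanning tree of $\Sigma$. Each edge splits $\Sigma$ into $B$ and $\Sigma\setminus B$, and has Euclidean length $h_B$. Give it the weight $h_B^p$. The optimal transport cost between $\mu'$ and $m$ for the resulting tree metric is the sum of the left sides of (6) over the edges. Moreover, $|a-a'|^p$ is at most $N^{p-1}$ times this metric. Composing an optimal coupling with $P$ and using (5) concludes the proof. ∎

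## 4 Building the Limit Problem

### 4.1 A Common Form for Both Models

**Proposition 2.** Consider an admissible model, $\varepsilon_n\to0$, and inputs $m_n$ with at most $N$ spikes in $X$. Then $\|\hat m_n-m_n\|_{-2N}=O_P(\varepsilon_n)$.

Moreover, along a subsequence, there are an admissible kernel with covariance $K$ and Gaussian field $Z$, a deterministic $b\in C^\infty$, and random measures $\mu_n\ge0$, such that $\nu_n=(\mu_n-m_n)/\varepsilon_n$ satisfies:

- **(A1)** $\eta_n\le0$ on $X$ and $\eta_n=0$ on $\operatorname{supp}\mu_n$;
- **(A2)** $\|\nu_n\|_{-2N}=O_P(1)$;
- **(A3)** $\eta_n+K\nu_n\to Z+b$ in law in $C^\infty$.

*Proof.* Since the sequence is arbitrary, it suffices to prove the first claim along a subsequence too. Put $\nu_n^0=(\hat m_n-m_n)/\varepsilon_n$. By (3),
$$\nu_n^0(\eta_n)=-m_n(\eta_n)/\varepsilon_n\ge0. \tag{7}$$

*White noise model.* Here $\eta_n=Z-\lambda_n/\varepsilon_n-K\nu_n^0$. By (7),
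$$\|\Phi\nu_n^0\|^2\le\|\nu_n^0\|_{-2N}\big(\|Z\|_{C^{2N}}+\Lambda\big),$$
and Lemma 2(a) gives the first claim. Take $\mu_n=\hat m_n$, and let $b$ be a subsequential limit of $-\lambda_n/\varepsilon_n$.

*Mixture model.* We index the sequence by the sample size, and assume that $m_n\to m_\infty$ weakly. We have the exact identity $\eta_n=Z_n-K_n\nu_n^0$, where
$$Z_n(x)=\sqrt n\,\Big(\mathbb P_n\frac{p_x}{p_{m_n}}-1\Big),\qquad K_n(x,x')=\mathbb P_n\frac{p_xp_{x'}}{p_{m_n}p_{\hat m_n}}.$$

For every probability measure $m$ we have $\|p_\cdot(s)/p_m(s)\|_{C^j}\le F_j(s)$. Computing variances in the Sobolev spaces $H^j(X)$ shows that $\mathbb E\|Z_n\|_{H^j}^2$ is bounded for each $j$. So $Z_n$ is tight in $C^\infty$. By Lyapunov's central limit theorem and dominated convergence, it converges in law to a centered Gaussian field with covariance $K-1$, where
$$K(x,x')=\int\frac{p_xp_{x'}}{p_{m_\infty}}.$$
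The same variance computation on $X^2$, which uses the fourth moment of $F_j$, gives
$$\mathbb P_n\frac{p_xp_{x'}}{p_{m_n}^2}\to K,\qquad \mathbb P_n\frac{p_xp_{x'}}{\bar p^{\,2}}\to\underline K:=\int\frac{p_xp_{x'}\,p_{m_\infty}}{\bar p^{\,2}} \tag{8}$$
in probability in $C^\infty(X^2)$. These limits are the covariances of the $L^2$-valued kernels $p_x/\sqrt{p_{m_\infty}}$ and $p_x\sqrt{p_{m_\infty}}/\bar p$. Both kernels are admissible by Definition 1.

We have $\nu(K_n\nu)\ge\mathbb P_n(p_\nu^2/\bar p^{\,2})$ for every $\nu$. Combining (7), (8) and Lemma 2(a) for $\underline K$, we obtain, for some $c>0$,
$$(c-o_P(1))\,\|\nu_n^0\|_{-2N}^2\le\nu_n^0(Z_n)\le\|\nu_n^0\|_{-2N}\|Z_n\|_{C^{2N}}.$$
This proves the first claim. Next, $|p_{m_n}/p_{\hat m_n}-1|\le\varepsilon_n\|\nu_n^0\|_{-2N}F_{2N}$. So $K_n$ differs in $C^j$ from the first average in (8) by at most $O_P(\varepsilon_n)\,\mathbb P_n(F_j^2F_{2N})=o_P(1)$. Hence $\eta_n+K\nu_n^0-Z_n\to0$ in probability in $C^\infty$.

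Finally, let $\zeta$ be an independent standard normal variable and put $\mu_n=e^{\varepsilon_n\zeta}\hat m_n$. Then (A1) and (A2) hold. Since $Km_\infty=1$, we have $K(\nu_n-\nu_n^0)\to\zeta$ in probability. Adding $\zeta$ turns the covariance $K-1$ into $K$, which gives (A3) with $b=0$. ∎

From now on $\Phi$, $K$ and $Z$ refer to the kernel of Proposition 2, and $m_n\in\mathcal S_{N,r}$.

### 4.2 Removing Unresolved Spikes

After extraction, the number of spikes is constant and each spike converges. This defines the clusters and the points $c_j\in X_0$ of Theorem 1.

For each cluster, we may assume that the coordinates and the polynomials $q_n$ of Definition 2 converge. The charts $\Psi_n:x\mapsto(u,v-q_n(u))$ map the cluster into the first axis. They converge smoothly, with their inverses, to a chart $\Psi$ centered at $c_j$. Near a cluster, we read objects of index $n$ in $\Psi_n$ and their limits in $\Psi$. We still call the coordinates $(u,v)$.

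Let $\sigma_n$ be the part of $m_n$ in a cluster of size $k\ge1$, seen as a measure on the axis. Let $g_n$ be its Gauss quadrature with $k-1$ nodes, with $g_n=0$ if $k=1$. This is a positive measure supported in the convex hull of the cluster. The classical error formula states that for smooth $f$ there is a point $u_*$ of that hull such that
$$\sigma_n(f)-g_n(f)=h_n\,\frac{f^{(2k-2)}(u_*)}{(2k-2)!}. \tag{9}$$
Here $h_n=\min\sigma_n(P^2)$, the minimum being over monic polynomials $P$ of degree $k-1$.

If $h_n/\varepsilon_n$ has a bounded subsequence, pass to it and replace $\sigma_n$ by $g_n$ in $m_n$. We keep $\mu_n$ and $\eta_n$ unchanged. By (9), $\nu_n$ changes by a deterministic sequence that is bounded in $(C^{2N})^*$. After another extraction, (A1)–(A3) hold with a new $b$.

Each replacement removes one spike. After finitely many steps, every cluster has a size $k\le k_j$ and satisfies
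$$k=0\qquad\text{or}\qquad h_n/\varepsilon_n\to\infty. \tag{10}$$
We keep the points $c_j$ of the emptied clusters in our list.

### 4.3 Passing to the Limit

By (A2) and (A3), the triple $(\nu_n,\|\nu_n\|_{-2N},\eta_n)$ is tight. Here $\nu_n$ is viewed in the closure of $(C^{2N})^*$ in $(C^{2N+1})^*$, which is separable. We extract a last subsequence and apply Skorokhod's theorem. We may then assume that, almost surely,
$$\nu_n\to\nu\ \text{ weak-* in }(C^{2N})^*,\qquad\eta_n\to\eta\ \text{ in }C^\infty.$$
The function $\eta+K\nu$ has the law of $Z+b$.

Let $\mathcal C_n=\{(\mu-m_n)/\varepsilon_n:\mu\ge0\}$. Let $\mathcal C$ be the deterministic set of weak-* limits in $(C^{2N})^*$ of sequences $\nu_n'\in\mathcal C_n$.

**Lemma 4.** The set $\mathcal C$ is convex, contains $0$, and is sequentially weak-* closed. For $\nu',\nu''\in\mathcal C$:

(a) $\|\nu'\|_{-2N}\le C\|\Phi\nu'\|$;

(b) $\chi\nu'+(1-\chi)\nu''\in\mathcal C$ for smooth $0\le\chi\le1$;

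(c) $(1+g)\nu'\in\mathcal C$ for smooth $g$ with $|g|\le1$ that vanishes near all the $c_j$.

*Proof.* Convexity, $0\in\mathcal C$ and (a)–(c) hold for $\mathcal C_n$ when $n$ is large, and they pass to the limit. For (a) this is Lemma 2(a). For (c), note that $gm_n=0$ eventually.

By Lemma 2(a), weak-* compactness and injectivity, $\nu'\in\mathcal C$ if and only if $\operatorname{dist}(\Phi\nu',\Phi\mathcal C_n)\to0$. This condition is closed under norm convergence of $\Phi\nu'$. ∎

For $Y\in C^\infty$, Lemma 4 shows that the problem
$$\min_{\nu'\in\mathcal C}\ \tfrac12\|\Phi\nu'\|^2-\nu'(Y)$$
has a unique solution $\nu[Y]$. Put $\eta[Y]=Y-K\nu[Y]$. The solution is characterized by the case $\chi=1$ of
$$(\nu'-\nu[Y])(\chi\,\eta[Y])\le0\qquad\text{for all }\nu'\in\mathcal C. \tag{11}$$
By Lemma 4(b), (11) then holds for every smooth $0\le\chi\le1$. Testing with $\nu'=0$, and then with a second solution, gives
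$$\|\nu[Y]\|_{-2N}\le C\|Y\|_{C^{2N}},\qquad\|\Phi(\nu[Y']-\nu[Y])\|^2\le(\nu[Y']-\nu[Y])(Y'-Y). \tag{12}$$
In particular $Y\mapsto\nu[Y]$ is weak-* continuous.

By (A1), $(\nu_n'-\nu_n)(\eta_n)\le0$ for all $\nu_n'\in\mathcal C_n$. In the limit, $\nu\in\mathcal C$ and $(\nu'-\nu)(\eta)\le0$ for all $\nu'\in\mathcal C$. Hence $\nu=\nu[Y]$ and $\eta=\eta[Y]$, where $Y=\eta+K\nu$ has the law of $Z+b$.

## 5 Non-Degeneracy of the Limit Certificate

### 5.1 The Limit Solution Has Finite Support

**Lemma 5.** Almost surely, $\nu[Z+b]$ has finite support.

*Proof.* Let $(e_i)$ be an orthonormal basis of $\mathcal H$. Write $Z=\sum_i\xi_i\Phi^*e_i$ with independent standard normal $\xi_i$. Since $\sum_i\|\Phi^*e_i\|_{H^j}^2<\infty$ for every $j$, the series converges almost surely in $C^\infty$. Its partial sums $Z^{(l)}$ satisfy $\sup_l\mathbb E\|Z^{(l)}\|_{C^{2N}}^2<\infty$.

Let $Y=Z+b$, $\nu=\nu[Y]$, $\eta=\eta[Y]$, and $U(h)=\Phi\nu[Y+\Phi^*h]$ for $h\in\mathcal H$. By (12), $U$ is monotone and $1$-Lipschitz. Let $\Pi_l$ be the projection onto $\mathcal H_l=\operatorname{span}(e_1,\dots,e_l)$. By the theorems of Rademacher and Fubini, $\Pi_lU|_{\mathcal H_l}$ almost surely has a derivative $D_l$ at $0$. Monotonicity gives $\langle D_lh,h\rangle\ge0$. Gaussian integration by parts and (12) give
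$$\mathbb E\operatorname{tr}D_l=\mathbb E\sum_{i\le l}\xi_i\langle\Phi\nu,e_i\rangle=\mathbb E\,\nu(Z^{(l)})\le C.$$
By Fatou's lemma, $\liminf_l\operatorname{tr}D_l<\infty$ almost surely.

Suppose that $\operatorname{supp}\nu$ contains $M$ points other than the $c_j$. Choose bump functions $g_1,\dots,g_M$, each equal to $1$ near one of these points, with disjoint supports that avoid the $c_j$. The space $F=\operatorname{span}\{\Phi(g_i\nu)\}$ has dimension $M$.

Let $h=\Phi(g\nu)\in F$, where $g$ is a combination of the $g_i$ with $|g|\le1$. Both $(1\pm g)\nu$ belong to $\mathcal C$, so $(g\nu)(\eta)=0$ by (11). It follows that $(1+g)\nu$ satisfies the optimality condition for $Y+\Phi^*h$, with the same $\eta$. Thus $U(h)=U(0)+h$ for small $h\in F$.

Since $U$ is $1$-Lipschitz, this implies
$$\|D_l\Pi_lh-\Pi_lh\|\le\|h-\Pi_lh\|\qquad(h\in F).$$
For large $l$ the right side is at most $\frac12\|\Pi_lh\|$ for all $h\in F$. Then $\langle D_lx,x\rangle\ge\frac12\|x\|^2$ on the $M$-dimensional space $\Pi_lF$, so $\operatorname{tr}D_l\ge M/2$. Hence $M\le2\liminf_l\operatorname{tr}D_l$. ∎

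### 5.2 A Transversality Principle

Fix one of the points $c=c_j$. Let $L$ be the finite-dimensional space of distributions supported at $c$ of order at most $2N+1$. Its dual $L^*$ is the space of Taylor polynomials of degree $2N+1$ at $c$. We write $\mathsf T\eta\in L^*$ for the Taylor polynomial of $\eta$. When $\nu$ has finite support, $\nu_c\in L$ denotes its part at $c$.

**Proposition 3.** Let $B\subset L\times L^*$ be semialgebraic with $\dim B<\dim L$. Then, almost surely, $(\nu_c,\mathsf T\eta)\notin B$.

*Proof.* Let $E_M$ be the set of $Y\in C^\infty$ such that $\operatorname{supp}\nu[Y]\setminus\{c\}$ has at most $M$ points, all at distance at least $1/M$ from $c$. This set is closed, and $(\nu_c,\mathsf T\eta)$ is continuous on it. By Lemma 5 it suffices to work on one $E_M$.

Let $Y,Y'\in E_M$ with $Y'-Y=K\tau$ for some $\tau\in L$. Denote the corresponding solutions by $(\nu,\eta)$ and $(\nu',\eta')$. Define
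$$\Delta=(\nu'-\nu'_c)-(\nu-\nu_c),\qquad\sigma=\tau-(\nu_c'-\nu_c)\in L.$$
Then $\eta'-\eta=K(\sigma-\Delta)$.

Fix a cutoff $\chi$ equal to $0$ near $c$ and to $1$ outside the ball of radius $1/(2M)$ around $c$. Adding the two inequalities (11) gives $\Delta(\eta'-\eta)\ge0$. Therefore, with dual norms on $L$ and $L^*$,
$$\|\Phi(\sigma-\Delta)\|^2=(\sigma-\Delta)(\eta'-\eta)\le|\sigma|\,|\mathsf T\eta'-\mathsf T\eta|.$$

The distribution $\sigma-\Delta$ has length at most $(2M+1)(2N+2)$, and $\sigma=(1-\chi)(\sigma-\Delta)$. So Lemma 2(b) gives $|\sigma|\le C_M\|\Phi(\sigma-\Delta)\|$. We obtain $|\sigma|\le C_M^2|\mathsf T\eta'-\mathsf T\eta|$, and hence
$$|\tau|\le|\nu_c'-\nu_c|+C_M^2\,|\mathsf T\eta'-\mathsf T\eta|. \tag{13}$$

Now fix $Y_0$. Consider the set of $\tau\in L$ such that $Y_0+K\tau$ belongs to $E_M$ and its pair $(\nu_c,\mathsf T\eta)$ belongs to $B$. By (13), this set is a Lipschitz image of a subset of $B$. It is therefore Lebesgue negligible in $L$.

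Finally, choose the basis $(e_i)$ so that it starts with a basis of $\Phi L$. Then $Z+b=Y_0+K\tau$, where $\tau$ is a non-degenerate Gaussian vector in $L$, independent of $Y_0$. Fubini's theorem concludes the proof. ∎

### 5.3 Proof of Theorem 1

Let $k$ be the size of the cluster at $c$ after the reduction of Section 4.2. We show that $\eta$ is almost surely non-degenerate of order $k$ at $c$.

**Empty clusters.** If $k=0$, then $\nu$ is positive near $c$, so $\nu_c$ is a multiple of $\delta_c$. If $\eta(c)=0$, then also $\nabla\eta(c)=0$, since $c$ is interior. Such pairs $(\nu_c,\mathsf T\eta)$ form a space of dimension $1+(\dim L-1-d)<\dim L$. By Proposition 3, $\eta(c)<0$ almost surely.

From now on $k\ge1$. We put $\beta=(u^k,v)\in\mathbb R^d$.

**The form of $\eta$.** We claim that $\eta(u,0)=O(u^{2k})$. Otherwise, since $\eta\le0$, the function $\eta(\cdot,0)$ vanishes at $0$ to an exact even order $2l\le2k-2$. The functions
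$$f_n(u)=-u^{2(k-1-l)}\eta_n(u,0)$$
are non-negative near $0$. For large $n$, $f_n^{(2k-2)}$ is bounded below by a positive constant on a fixed interval around $0$. By (9) and (A1),
$$h_n\le C\sigma_n(f_n)\le-C\,m_n(\eta_n)=C\varepsilon_n\nu_n(\eta_n)=O(\varepsilon_n).$$
This contradicts (10) and proves the claim.

Next, $0\ge\eta(u,v)\ge\eta(u,0)+v\cdot\nabla_v\eta(u,0)-C|v|^2$. Choosing $v$ of length $|u|^k$ along the gradient gives $\nabla_v\eta(u,0)=O(|u|^k)$. By Taylor's formula,
$$\eta=\beta^{\top}G\,\beta$$
near $0$, where $G$ is a smooth symmetric matrix function. Put $Q=G(0)$. For $z\in\mathbb R^{d-1}$,
$$\eta(u,u^kz)=u^{2k}\,(1,z)^{\top}Q\,(1,z)+O(|u|^{2k+1}). \tag{14}$$
Thus $Q\preceq0$. It remains to show that $Q$ is almost surely invertible, for then $-\eta\asymp|\beta|^2$.

**The form of $\nu_c$.** Let $P_n$ be the monic polynomial of degree $k$ that vanishes on the cluster. Then $\beta_n=(P_n(u),v)$ converges to $\beta$.

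Let $H$ be a smooth symmetric matrix function with $H(0)\succ0$. Let $\chi$ be a cutoff equal to $1$ near $0$, with sufficiently small support. For large $n$, the function $\chi\,\beta_n^\top H\beta_n$ is non-negative and vanishes on $\operatorname{supp}m_n$. So its integral against $\nu_n$ is non-negative, and in the limit $\nu_c(\beta^\top H\beta)\ge0$.

By continuity this also holds when $H(0)\succeq0$. Applying it to $\pm H$ gives equality when $H(0)=0$. Hence there is a matrix $S\succeq0$ such that
$$\nu_c(\beta^\top H\beta)=\operatorname{tr}(SH(0))\qquad\text{for all }H. \tag{15}$$
Inequality (11) with $\nu'=0$ gives $\operatorname{tr}(SQ)=\nu(\chi\eta)\ge0$. Since $S\succeq0\succeq Q$, we conclude that $SQ=0$.

**Counting dimensions.** Split $L^*=V_0\oplus V_1\oplus V_2$ according to the monomials in $(u,v)$:

- $V_0$ is spanned by the $d_0=d(d+1)/2$ monomials $\beta_a\beta_b$, none of which divides another;
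- $V_1$ is spanned by their proper multiples, and in particular contains $u^{2k+1}$;
- $V_2$ is spanned by the remaining monomials.

The polynomial $\mathsf T\eta$ is determined by $Q$ and its component in $V_1$. By (15), $\nu_c$ vanishes on $V_1$, so it is determined by $S$ and its restriction to $V_2$. In linear coordinates, $(\nu_c,\mathsf T\eta)$ therefore belongs to
$$\{(S,Q):SQ=0\}\times V_1\times V_2^*.$$

The symmetric pairs with $SQ=0$ and a prescribed $i$-dimensional kernel of $Q$ form a set of dimension
$$\tfrac12i(i+1)+\tfrac12(d-i)(d-i+1)=d_0-i(d-i).$$
The choice of the kernel adds $i(d-i)$. So the product above has dimension $d_0+\dim V_1+\dim V_2=\dim L$.

Suppose that $Q$ is singular, so $i\ge1$. There are two cases.

1. *The kernel lies in $\{0\}\times\mathbb R^{d-1}$.* Its choice then adds only $i(d-1-i)$, so the dimension is at most $\dim L-1$.

2. *The kernel contains a vector $(1,z)$.* Take $z$ of minimal norm, which is a semialgebraic function of $Q$. By (14), $\eta(u,u^kz)=O(|u|^{2k+1})$. This function is non-positive on both sides of $0$, so its coefficient of order $2k+1$ vanishes. That coefficient equals the coefficient of $u^{2k+1}$ in $\mathsf T\eta$, plus a polynomial in $z$ and the other coefficients. One coordinate of $V_1$ is thus a semialgebraic function of the remaining coordinates. Again the dimension is at most $\dim L-1$.

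By Proposition 3, both cases have probability zero. ∎

## 6 Conclusion

For admissible models and interior clusters along curves, the local non-degeneracy that [6] requires of the filter is supplied almost surely by the noise. Least squares and maximum likelihood over all positive measures then recover such clusters, in probability, at the best rate available to a method that knows their size.

Three questions remain open here: bounds in expectation, the NPMLE on an unbounded domain, and uniformity over arbitrary clusters of three or more spikes when $d\ge2$.

## A Proofs of the Results of Section 2

### A.1 Proof of Lemma 1

The case $k=0$ is immediate. For $k\ge1$, work in the chart of Definition 3, and call $\eta_\infty$ the limit. Then $\nabla_v^2\eta_\infty(0)\prec0$.

By the implicit function theorem, there are an interval $I$ and a ball $B$ around $0$ with the following property. For large $n\le\infty$ and $u\in I$, the function $\eta_n(u,\cdot)$ is strictly concave on $B$ and has a critical point $v_n(u)\in B$. Moreover $v_n\to v_\infty$ smoothly.

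Put $\gamma_n(u)=\eta_n(u,v_n(u))$, or simply $\gamma_n=\eta_n$ if $d=1$. Since $-\gamma_\infty\asymp u^{2k}$, we have $\gamma_\infty^{(2k)}(0)<0$. After shrinking $I$, $\gamma_n^{(2k)}<0$ on $I$ for large $n$. By Rolle's theorem, $\gamma_n$ has at most $2k$ zeros in $I$, counted with multiplicity.

A zero of $\eta_n$ in $I\times B$ is a maximum. It therefore has the form $(u,v_n(u))$, where $u$ is a multiple zero of $\gamma_n$. There are at most $k$ such points. ∎

### A.2 Proofs of the Corollaries

*Corollary 1(a).* Apply Theorem 2 with $r=N$, and let $\kappa=\varepsilon/t^{2N-1}$. Let $\tilde m$ be the image of $\hat m'$ under $x\mapsto(x-x_0)/t$. On the event of the theorem, $\|\hat m'-m_0\|_{-(2N-1)}=O(\varepsilon)$. So the moments of $\tilde m$ up to degree $2N-1$ are within $O(\kappa)$ of those of $\sum_ia_i\delta_{z_i}$. By Lemma 3 and scaling, the cost $T_{2N-1}$ between these two measures is also $O(\kappa)$.

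Since $\tilde m$ has at most $N$ spikes and $\kappa\to0$, it has exactly one near each $z_i$, and $(\hat a,\hat z)\to(a,z)$. Polynomials of degree $2N-1$ interpolate arbitrary values and gradients at $N$ points. Hence the moment map has an injective differential at $(a,z)$, which gives $|(\hat a,\hat z)-(a,z)|=O(\kappa)$. These spikes are the heaviest because $\hat m''(X)=O(\varepsilon)$.

*Corollary 1(b).* Take $x_0=0$. Let $\ell_{ij}$ be the line through $z_i$ and $z_j$, and put
$$\omega(z)=\sum_{i<j}\operatorname{dist}(z,\ell_{ij})^2\prod_{l\ne i,j}|z-z_l|^2.$$
This polynomial has degree $2N-2$. The lines have no common point and are not all parallel, and two distinct ones pass through each $z_i$. Hence
$$\omega(z)\asymp\min_i|z-z_i|^2\,(1+|z|)^{2N-4}.$$

Values and gradients at the $z_i$ can be interpolated in degree $2N-3$. Indeed, for each $i$ choose $j,l$ with $z_i\notin\ell_{jl}$, and multiply $\operatorname{dist}(z,\ell_{jl})^2\prod_{l'\ne i,j,l}|z-z_{l'}|^2$ by affine functions.

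Let $\|f\|_{C^{2N-2}}\le1$. Subtract its Taylor polynomial of degree $2N-3$ at $0$, evaluate at $tz$, and divide by $t^{2N-2}$. The resulting function and its first two derivatives are $O((1+|z|)^{2N-2})$. So it differs from its interpolant by $O(\omega)$.

Scaling back, $f$ is a polynomial of degree at most $2N-3$ with bounded coefficients, plus a remainder $O(\omega_t)$, where $\omega_t(x)=t^{2N-2}\omega(x/t)$. The polynomial $\omega_t$ has bounded coefficients and vanishes on $\operatorname{supp}m_0$. As in Lemma 2(a), $\|\hat m-m_0\|_{-(2N-2)}$ is controlled by the moments of $\hat m-m_0$ up to degree $2N-2$. These are $O_P(\varepsilon)$ by Proposition 2, and Lemma 3 concludes the proof.

*Corollary 2.* The global rate is Theorem 2 with $r=N$.

For the local rate, take $\rho$ smaller than a third of the separation of the fixed measure. A measure close to it in $W_1$ has an atom within $\rho$ of each of its $N_0$ atoms. A set of diameter at most $\rho$ contains at most one of these $N_0$ atoms. So Theorem 2 applies with $r=N-N_0+1$.

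For (b), take $r=1$. On the event of Theorem 2, $\hat m'$ converges to $m_0$ and has no more atoms than $m_0$. So it has exactly as many, with converging weights. Finally, $\hat m''(X)\le Cn^{-1/2}<\tau_n$ for large $n$. ∎

### A.3 Proof of Proposition 1

The divided difference at $j+1$ ordered points of a line is a signed measure $D$ with alternating weights. It annihilates the polynomials of degree less than $j$. Its image $D_t$ under $z\mapsto x_0+tz$ satisfies $\|D_t\|_{-j}=O(t^j)$ and $\|D_t\|_{-1}\asymp t$.

(a) Take $j=2r-1$ and $x_0\in\operatorname{int}X_0$. After normalization, the positive and negative parts of $D_t$ are probability measures in $\mathcal S_{N,r}$. The Kullback–Leibler divergence between the laws of their observations is $O(t^{2j}/\varepsilon^2)$. In the white noise model it equals $\|\Phi D_t\|^2/(2\varepsilon^2)$. In the mixture model, the $\chi^2$ bound shows that it is at most $n\|D_t\|_{-j}^2\int F_j^2\bar p$. Take $t^j$ to be a small multiple of $\varepsilon$ and apply Le Cam's two-point inequality.

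(b) Take $j=2N$, using the $z_i$ and $N+1$ further points that interlace them. The weights at the $z_i$ are negative and the others are positive. For a small fixed $\theta>0$, the measure $m_0+\theta D_t$ is positive and has $2N+1$ spikes. With $w=\theta\,\Phi D_t$ it fits the data exactly, so it is the solution of (1). ∎
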